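# Local Dissociations Approximate Every Positive Boolean Function up to Subpolynomial Rescaling

Claude

*Autonomous unpublished manuscript*

Dissociation bounds the probability of a positive Boolean function by making repeated occurrences of its variables independent. This paper asks how good such a bound can be when the expression is chosen well. We prove that every positive function of $n$ variables is implied by a conjunction of DNFs of width $w$ whose dissociation is, up to an additive $1/n$, at least as probable as the function itself with all input probabilities divided by $n^{O(1/w)}(\log n)^{O(w)}$. The exponent $1/w$ has the optimal order, and a suitable width makes the rescaling $n^{o(1)}$. No assumption is made on the size or number of the prime implicants. For a fixed uniform probability, we also obtain read-once upper bounds that are tight, up to the same additive error, when each variable receives $O(\sqrt{\log n\log\log n})$ independent trials. First-moment bounds, as in the Kahn–Kalai theorem, can need order $\log n$ trials. Our results are asymptotic and existential: the expressions depend on the probabilities and may be exponentially large.

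## 1. INTRODUCTION

Computing the probability of a positive Boolean function is the central task of probabilistic query evaluation, and it is #P-hard. Gatterbauer and Suciu [2014] bound this probability by *dissociation*: they replace occurrences of a variable by independent copies, and they characterize the probabilities for the copies that guarantee an upper or lower bound. Their theory settles how to weight a given conjunctive or disjunctive dissociation. They also point out that one function has infinitely many dissociations, and that their query plans come without an approximation guarantee. This leaves a basic question about the method: *does every function have a good dissociation into simple pieces?*

The answer is far from clear for a function such as "the graph contains a triangle factor." Its prime implicants are long, exponentially numerous, and heavily overlapping. We show that the answer is yes for every positive function, if quality is measured by rescaling the input probabilities.

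Write $\mathbb P_{\mathbf r}[f]$ for the probability of $f$ when variable $x_i$ is independently true with probability $r_i$. Our main result is as follows. Let $n$ be sufficiently large, let $w\ge1$, and put
$$\Lambda=n^{18/w}\lceil\ln n\rceil^{9w}.$$
For every positive $f$ of $n$ variables and every $\mathbf r$ with $\mathbb P_{\mathbf r/\Lambda}[f]\ge1/n$, there are positive DNFs $g_1,\dots,g_m$, with at most $w$ variables per term, such that $\bigwedge_jg_j\Rightarrow f$ and
$$\mathbb P_{\mathbf r/\Lambda}[f]\ \le\ \prod_j\mathbb P_{\mathbf r}[g_j]\ \le\ \mathbb P_{\mathbf r}[f].$$
The middle expression is the probability of a conjunctive dissociation. The right inequality is known, and the left one is new. Constant width gives $\Lambda\le n^\varepsilon$ for any fixed $\varepsilon>0$. The best width gives $\Lambda=\exp(O(\sqrt{\log n\log\log n}))$.

*Example* 1.1 (*Clauses Do Not Suffice*). Let $f=\bigvee_{i\le n/2}x_iy_i$. Its CNF has $2^{n/2}$ prime clauses of length $n/2$. With all probabilities $1/2$, dissociating the CNF gives $(1-2^{-n/2})^{2^{n/2}}\le1/e$. Yet $f$ has probability at least $1-1/e$ already when all probabilities are $\sqrt{2/n}$. Width 1 therefore requires a rescaling of order $\sqrt n$. Width 2 repairs this particular example. Our theorem says that bounded width repairs *every* example, up to $n^\varepsilon$. ∎

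We next place the result relative to two lines of work (Sect. 8 gives details).

**First-moment bounds.** The Kahn–Kalai theorem [Park and Pham 2024] shows that a union bound over conjunctions locates the threshold of any positive function within a factor $O(\log n)$. For a fixed probability, the corresponding loss is $\Theta(\log n)$ independent trials per variable, as the dual of Example 1.1 shows. In this regime, we reduce the loss to $O(\sqrt{\log n\log\log n})$ by replacing conjunctions with read-once CNFs. We claim no such improvement for very small probabilities.

**Containers.** Container theorems [Balogh et al. 2015; Saxton and Thomason 2015] cover the falsifying assignments of a DNF by those of single clauses, that is, of DNFs of width 1. We allow width $w$. In return, we cover the falsifying assignments of an arbitrary positive function, at a total cost comparable to their actual probability after rescaling.

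**Main contributions.** (1) We prove the approximation theorem above for arbitrary positive functions and non-uniform probabilities. (2) For uniform probabilities, we derive read-once lower and upper bounds. (3) We show that the exponent $1/w$ is optimal up to a constant. We also show that the read-once result is nearly optimal among conjunctions of read-once DNFs.

**Outline.** Section 2 fixes notation, and Sect. 3 defines local dissociations. Section 4 develops four lemmas, from which Sect. 5 proves the main theorem. Section 6 treats read-once bounds, and Sect. 7 gives the matching examples. Sections 8 and 9 discuss related work and open questions.

## 2. GENERAL NOTATIONS AND CONVENTIONS

We identify an assignment with the set $X\subseteq[n]$ of its true variables, and a term with its set of variables. We write $X+z$ for $X\cup\{z\}$, $\bar f$ for $\neg f$, and $\mathbf p^T$ for $\prod_{i\in T}p_i$. Vectors are compared coordinatewise. The notation $X\sim\mathbf p$ means that $X$ contains each $i$ independently with probability $p_i$. A *$\sigma$-thinning* of $X$ keeps each element independently with probability $\sigma$. A *$w$-DNF* is a positive DNF with at most $w$ variables per term; both constants count as $w$-DNFs.

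Throughout, $\ell=\lceil\ln n\rceil$. There are at most $(n+1)^s\le e^{2\ell s}$ subsets of $[n]$ of size at most $s$. Considering the union of $k$ independent samples shows that every positive $f$ satisfies
$$\mathbb P_{\mathbf p}[\bar f]\le\mathbb P_{\mathbf p/k}[\bar f]^{\,k}.\tag{1}$$

Besides linear programming duality and the weighted form of Hall's theorem, we use three published results.

- *Bonami's inequality* [Bonami 1970]. For independent uniform signs $\xi_i$ and $s\ge2$, we have $(\mathbb E|\sum_Ab_A\xi^A|^s)^{2/s}\le\sum_A(s-1)^{|A|}b_A^2$.
- *Hoeffding's lemma* [Hoeffding 1963]. If $Y$ lies in an interval of length 1, then $\ln\mathbb Ee^Y\le\mathbb EY+1/8$.
- *Greedy covering* [Chvátal 1979]. A weighted set cover instance on $N$ elements has a cover of cost at most $1+\ln N$ times the fractional optimum.

## 3. LOCAL DISSOCIATIONS

*Definition* 3.1 (*Local Dissociation*). A *$w$-local expression* for $f$ is a conjunction $\varphi=\bigwedge_jg_j$ of $w$-DNFs with $\varphi\Rightarrow f$. Its dissociation $\varphi'$ gives each $g_j$ private copies of the variables, with their original probabilities. Its *cost* is
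$$c_{\mathbf r}(\varphi)=\sum_j\mathbb P_{\mathbf r}[\bar g_j].$$

Both steps belong to the framework of Gatterbauer and Suciu [2014]. Passing from $f$ to $\varphi$ is a model-based bound, which their Prop. 5.3 expresses through dissociation. Passing from $\varphi$ to $\varphi'$ is a conjunctive dissociation, and it gives a lower bound by their Theorem 4.8(1), or by the inequality of Harris [1960]. Hence
$$1-c_{\mathbf r}(\varphi)\ \le\ \mathbb P_{\mathbf r}[\varphi']=\prod_j\mathbb P_{\mathbf r}[g_j]\ \le\ \mathbb P_{\mathbf r}[f].\tag{2}$$

Finding a cheap expression is a set cover problem on the falsifying assignments of $f$. By duality, the obstacle is a random assignment $Z$ that falsifies $f$ but behaves well on every $w$-DNF. We will show that such a $Z$ contains a subset $U$ whose distribution is close to a product distribution. We reach $U$ in rounds. Each round loses a fixed power of $\ell$ in the probabilities, but reduces the discrepancy from a product distribution by $\ell^{w/2}$.

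## 4. THINNING AND LOCALITY

In this section and the next, $n$ exceeds a sufficiently large absolute constant $n_0$. Unless stated otherwise, $6\le w\le\ell$.

### 4.1. Small Causes

If a function has non-negligible expectation on a sparse sample, then fixing a few variables makes this expectation visible inside most denser samples.

LEMMA 4.1 (SMALL CAUSES). *Let $V$ be finite, $\mathbf a\in[0,1/2]^V$, $0<\delta\le1$, $L>1$, and $0<\sigma L(2+\ln(1/\delta))\le1/3000$. Let $X\sim\mathbf a$, and let $Q$ be a $\sigma$-thinning of $X$. If $h:2^V\to[0,1]$ satisfies $\mathbb Eh(Q)\ge\delta$, then some $T\subseteq V$ with $L^{|T|}\le1/\delta$ satisfies*
$$\mathbb P\big[\,\mathbb E[h(Q\cup T)\mid X]\ge\delta/2\,\big]\ge4/5.$$

PROOF. Put $v(T)=\mathbb Eh(Q\cup T)$, and choose $T$ to maximize $v(T)L^{-|T|}$. Comparison with $\emptyset$ gives $v(T)\ge\delta$ and $L^{|T|}\le1/\delta$. Let $\mathbb P^*$ be the distribution reweighted by the density $h(Q\cup T)/v(T)\le1/\delta$. By maximality, every $A\subseteq V$ satisfies
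$$\mathbb P^*[A\subseteq Q]=(\sigma\mathbf a)^A\,v(T\cup A)/v(T)\le(L\sigma\mathbf a)^A.\tag{3}$$
Let $\mathcal B$ be the event $\mathbb E[h(Q\cup T)\mid X]<v(T)/2$. Then $\mathbb P^*[\mathcal B]\le\mathbb P[\mathcal B]/2$. It thus suffices to show that these two probabilities differ by at most $1/10$.

Expand the indicator of $\mathcal B$, over the coordinates with $a_i>0$, as $\sum_Ab_A\prod_{i\in A}(X_i-a_i)$. Orthogonality gives $b_\emptyset=\mathbb P[\mathcal B]$ and $\sum_Ab_A^2(\mathbf a/2)^A\le1$. Under both distributions, the $X_i$ are independent given $Q$, and
$$\mathbb E[X_i-a_i\mid Q]=c_i(Q_i-\sigma a_i),\qquad c_i=\frac{1-a_i}{1-\sigma a_i}\le1.$$
Let $Q'\sim\sigma\mathbf a$ be independent of everything else under both distributions. Put $\eta_i=Q_i-Q_i'$ and $s=2+\ln(1/\delta)$, and define
$$G=\sum_{A\ne\emptyset}b_A\mathbf c^A\eta^A,\qquad H=\sum_{A\ne\emptyset}s^{|A|}b_A^2|\eta^A|.$$
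Averaging over $Q'$ shows that $\mathbb P^*[\mathcal B]-\mathbb P[\mathcal B]=\mathbb E^*G$.

Under $\mathbb P$, conditionally on all $|\eta_i|$, the nonzero $\eta_i$ are independent uniform signs. Bonami's inequality gives $\mathbb E(G^2/H)^{s/2}\le1$, where $0/0=0$. Therefore $\mathbb E^*[G^2/H]\le\delta^{-2/s}\le e^2$. By Eq. 3,
$$\mathbb E^*|\eta^A|\le\mathbb P^*[A\subseteq Q\cup Q']\le(2L\sigma\mathbf a)^A,$$
so $\mathbb E^*H\le4sL\sigma$. Cauchy–Schwarz now yields $\mathbb E^*|G|\le e\sqrt{4sL\sigma}<1/10$. □

### 4.2. Few Profiles

The behavior of a typical set under thinning has a short description.

LEMMA 4.2 (FEW PROFILES). *Let $\kappa,t$ be positive integers, and let $\mathcal E_1,\dots,\mathcal E_N$ be families of subsets of $[n]$ with $2N+1\le e^{\kappa/16}$. The profile of a set $U$ is the vector of probabilities that a $1/\kappa$-thinning of $U$ belongs to $\mathcal E_i$. For every $\mathbf u$ there is a list of at most $e^{t\kappa/16}$ vectors with the following property. Except with probability $e^{-t\kappa/16}$, the profile of $U\sim\mathbf u$ is within $1/4$ of some listed vector in all coordinates.*

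PROOF. For a real function $\lambda$ on subsets, let
$$\Theta_U(\lambda)=\mathbb E[\lambda(X)\mid U]-\ln\mathbb E_{Y\sim\mathbf u/\kappa}\,e^{\lambda(Y)},$$
where $X$ is a $1/\kappa$-thinning of $U$. Color $[n]$ uniformly at random, with color classes $V_1,\dots,V_\kappa$. Each $U\cap V_j$ is such a thinning. Hölder's inequality, independence across classes, and Jensen's inequality give
$$\ln\mathbb E_U\exp\Big(\mathbb E_V\sum_j\lambda(U\cap V_j)\Big)\le\mathbb E_V\sum_j\ln\mathbb E_Ue^{\lambda(U\cap V_j)}\le\kappa\ln\mathbb E_Ye^{\lambda(Y)}.$$
Thus $\mathbb E_Ue^{\kappa\Theta_U(\lambda)}\le1$ for every fixed $\lambda$.

For each sum $\lambda$ of fewer than $t$ signed indicators $\pm1_{\mathcal E_i}$, list the vector of probabilities of $\mathcal E_1,\dots,\mathcal E_N$ under the distribution of $Y$ reweighted by $e^\lambda$. There are at most $(2N+1)^t$ such vectors.

Suppose none is close to the profile of $U$. Start with $\lambda=0$. Repeatedly choose a coordinate $i$ where the profile and the current vector differ by more than $1/4$, and add $1_{\mathcal E_i}$ to $\lambda$ with the sign of that difference. By Hoeffding's lemma, each step increases $\Theta_U$ by at least $1/8$. Hence one of the $(2N)^t$ sums of $t$ signed indicators has $\Theta_U(\lambda)\ge t/8$. By Markov's inequality, this has probability at most $(2N)^te^{-t\kappa/8}\le e^{-t\kappa/16}$. □

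### 4.3. Few Completions

LEMMA 4.3 (LIGHT COVERS). *Let $g$ be a $w$-DNF with $\mathbb P_{\mathbf r}[\bar g]\ge e^{-H}$, and let $\boldsymbol\rho=\mathbf r/2^{w+2}$. There is a family $\mathcal G$ of nonempty sets of size at most $w$ such that every term of $g$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}\boldsymbol\rho^G\le H$.*

PROOF. Let $P(s)=\mathbb P_{s\mathbf r}[\bar g]$. By the mean value theorem, some $s\in(1/2,1)$ has $-P'(s)\le2HP(s)$. Call $z\in Y$ *pivotal* if $g(Y)=1$ and $g(Y\setminus\{z\})=0$. Differentiating the multilinear polynomial of $g$ shows that $-sP'(s)$ is the expected number of pivotal elements of $Y\sim s\mathbf r$. So $Y$ has a pivotal element with probability at most $2HP(s)$.

For $W$ with $g(W)=0$, let $\mathcal G(W)$ consist of the minimal sets $G$ with $g(W\cup G)=1$. These sets are nonempty, disjoint from $W$, and of size at most $w$. Every term contains one of them.

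All elements of such a $G$ are pivotal in $Y=W\cup G$. A set has at most $w$ pivotal elements, so each $Y$ arises from at most $2^w$ pairs $(W,G)$. Also $\mathbb P_{s\mathbf r}[W]\,(s\mathbf r)^G\le\mathbb P_{s\mathbf r}[Y]$. Therefore
$$\sum_{W:g(W)=0}\mathbb P_{s\mathbf r}[W]\sum_{G\in\mathcal G(W)}(s\mathbf r)^G\le2^{w+1}HP(s).$$
For some $W$, the inner sum is at most $2^{w+1}H$. The claim follows because $\boldsymbol\rho\le s\mathbf r/2^{w+1}$ and the sets are nonempty. □

We now define the objects on which the rounds operate.

*Definition* 4.4 (*Admissible Pair*). Let $D\ge\ell^2$ be an integer. A random pair of sets $U\subseteq Z$ is *$D$-admissible* for $(\mathbf r,\mathbf u)$ if

1. $\mathbb P[U=X]\le e^D\,\mathbb P_{\mathbf u}[X]$ for every set $X$, and
2. $\mathbb P[g(Z)=0]\le e^D\,\mathbb P_{\mathbf r}[\bar g]$ for every $w$-DNF $g$.

LEMMA 4.5 (FEW COMPLETIONS). *Let $(Z,U)$ be $D$-admissible with $\mathbf u\le\mathbf r/2^{w+3}$. Let $g$ be a $w$-DNF that is a function of $(Z,U)$, takes at most $e^{\ell^4D}$ values, and always satisfies $g(Z)=0$. Then $B=\{z:g(U+z)=1\}$ satisfies*
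$$\mathbb E\sum_{z\in B}r_z\le\ell^{4w}D.$$

PROOF. Take an independent $R\sim\boldsymbol\rho/2$, with $\boldsymbol\rho$ as in Lemma 4.3. Put $A_i=\ell^{3i+4}D$. Let $\mathcal F_0$ be the set of possible values of $g$. Let $\mathcal F_{i+1}$ consist of all DNFs obtained from a member of $\mathcal F_i$ by setting at most $24wA_i$ variables to true. These families are not random, and induction gives $|\mathcal F_i|\le e^{A_i}$.

Call $h\in\mathcal F_i$ *light* if $\mathbb P_{\mathbf r}[\bar h]\ge e^{-3A_i}$. For each light $h$, fix a cover $\mathcal G_i(h)$ from Lemma 4.3. For each $i<w$ we exclude two events.

(a) $Z$ falsifies a member of $\mathcal F_i$ that is not light. This has probability at most $e^{A_i+D-3A_i}\le e^{-D}$.

(b) For some light $h\in\mathcal F_i$, the set $U\cup R$ contains $j=24A_i$ disjoint members of $\mathcal G_i(h)$. For $U\sim\mathbf u$ and a fixed $h$, this has probability at most $(3A_i)^j/j!\le e^{-j}$. So the event has probability at most $e^{A_i+D-j}\le e^{-D}$.

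Suppose none of these events occurs, and let $g_0=g$. Given $g_i\in\mathcal F_i$ with $g_i(Z)=0$, let $Y_i$ be the union of a maximal disjoint family of members of $\mathcal G_i(g_i)$ inside $U\cup R$. Then $|Y_i|\le24wA_i$, and $Y_i$ meets every term of $g_i$ contained in $U\cup R$. Obtain $g_{i+1}\in\mathcal F_{i+1}$ by setting the variables of $Y_i\cap U$ to true. Since $U\subseteq Z$, we still have $g_{i+1}(Z)=0$.

Every $z\in B\cap R$ belongs to a term $T+z$ of $g$ with $T\subseteq U$ and $|T|<w$. In each step, either $z\in Y_i$ or the remaining part of $T$ shrinks. Thus $z\in Y_i$ for some $i<w$, and
$$|B\cap R|\le24w\sum_{i<w}A_i\le\ell^{3w+3}D.$$
The excluded events add at most $2wne^{-D}\le1$ to the expectation. Finally,
$$\mathbb E\sum_{z\in B}r_z=2^{w+3}\,\mathbb E|B\cap R|\le\ell^{4w}D.\qquad\square$$

## 5. APPROXIMATION BY LOCAL DISSOCIATIONS

### 5.1. One Round

If $Z$ always falsifies $f$, then admissibility immediately gives $\mathbb P_{\mathbf u}[\bar f]\ge e^{-D}$. The next proposition improves this exponent greatly, at a small loss in $\mathbf u$.

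PROPOSITION 5.1 (ONE ROUND). *Let $f$ be positive. Let $(Z,U)$ be $D$-admissible with $\mathbf u\le\ell^{-6w}\mathbf r$, and suppose that $f(Z)=0$ always. Then $\mathbf u'=\mathbf u/(2\ell^7)$ satisfies*
$$\mathbb P_{\mathbf u'}[\bar f]\ge\tfrac12\exp(-2\ell^{2-w}D).$$

PROOF. Put $\gamma=\ell^{-7}$, $\delta=\ell^{1-w}$, and $\varepsilon=\delta/(20w)$. Let $m(X)$ be the least number of elements whose deletion from $X$ falsifies $f$, capped at $\delta D$. The function $m$ is increasing and vanishes on subsets of $Z$. Adding one element changes it by at most 1. We will show that
$$\mathbb E_{X\sim\mathbf u'}\,m(X)\le\delta D/2.\tag{4}$$
This suffices. With probability at least $1/2$, fewer than $\delta D$ deletions then falsify $f$. There are at most $e^{2\ell\delta D}$ possible deletion sets, and deleting elements does not decrease the probability of an assignment, since $\mathbf u'\le1/2$.

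*Step 1: Interpolation.* We replace the independent sample by a thinning of $U$, one coordinate at a time. For $J\subseteq[n]$, let $Q_J$ be a $\gamma$-thinning of $U\cap J$. Let $F_J$ be an independent sample of $[n]\setminus J$ with probabilities $\mathbf u'$. For given $(Z,U)$, define
$$\Phi_J(S)=\mathbb E\,m(S\cup Q_J\cup F_J),\qquad\Psi(J)=\max_{S\subseteq Z}\big(\Phi_J(S)-\varepsilon|S|\big).$$
Then $\Psi([n])=0$, and $\Psi(\emptyset)$ is at least the left side of Eq. 4.

Fix $J$, and choose a maximizer $S$ as a function of $(Z,U)$. Since $0\le m\le\delta D$, we have $|S|\le20wD$. So $S$ has at most $e^{\ell^3D}$ possible values. For $z\notin J$, let
$$W_z=\mathbb E\big[m(S\cup Q_J\cup F_{J+z}+z)-m(S\cup Q_J\cup F_{J+z})\big]\in[0,1].$$
Using the same $S$ for $J+z$ gives
$$\Psi(J)-\Psi(J+z)\le(u_z'-\gamma1_{z\in U})W_z.$$
We claim that, in expectation over $(Z,U)$,
$$\mathbb E\sum_{z\notin J}(u_z'-\gamma1_{z\in U})W_z\le4\ell^{-4}\delta D.\tag{5}$$
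Given the claim, add the coordinates to $J$ in an independent, uniformly random order. The expected total decrease of $\Psi$ is at most $4\ell^{-4}\delta D\sum_{j\le n}1/j\le\delta D/2$, which proves Eq. 4. It remains to prove Eq. 5 for a fixed $J$.

*Step 2: Small values.* Let $Y_z=\min(1,W_z/\delta)$. For a fixed set $S$, these numbers depend only on $U\cap J$. We have $1-e^{-y}\ge y/2$ on $[0,1]$. Conditioning on $U\cap J$ therefore gives
$$\mathbb E_{U\sim\mathbf u}\exp\Big(\sum_{z\notin J}(u_z/2-1_{z\in U})Y_z\Big)\le1.$$
Apply Markov's inequality, a union bound over $S$, and admissibility. Except with probability $e^{-D}$, the sum in the exponent is at most $2\ell^3D$. Since $W_z=\delta Y_z+\max(0,W_z-\delta)$, we then have
$$\sum_{z\notin J}(u_z'-\gamma1_{z\in U})W_z\le2\ell^{-4}\delta D+\sum_{z:W_z>\delta}u_z'.\tag{6}$$

*Step 3: Large values have small causes.* For sets $E,X$ with $|E|\le w$, let
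$$\Gamma(E,X)=\mathbb E\big[m(S\cup E\cup Q\cup F_J)-m(S\cup Q\cup F_J)\big]\ge0,$$
where $Q$ is an $\ell^{-4}$-thinning of $X\cap J$. Let $\mathcal E_E=\{X:\Gamma(E,X)\ge\delta/4\}$. This family depends on $(Z,U)$ only through $S$. Let $\pi(E)$ be the probability that an $\ell^{-3}$-thinning $X$ of $U$ belongs to $\mathcal E_E$.

If $E\subseteq Z$, then the maximality of $S$ gives
$$\mathbb E_X\Gamma(E,X)=\Phi_J(S\cup E)-\Phi_J(S)\le\varepsilon w=\delta/20.$$
Hence $\pi(E)\le1/5$ by Markov's inequality.

Next suppose that $W_z>\delta$. Apply Lemma 4.1 on $V=U\cap J$ with $a_i=\ell^{-3}$, $\sigma=\ell^{-4}$, $L=\ell$, the value $\delta/2$ in place of $\delta$, and
$$h(Q)=\mathbb E\big[m(S\cup Q\cup F_J+z)-m(S\cup Q\cup F_J)\big].$$
The mean of $h$ is $(1-u_z')W_z\ge\delta/2$. The condition on $\sigma$ holds because $2+\ln(2/\delta)\le\ell^2$. We obtain $T_z\subseteq U$ with $\ell^{|T_z|}\le2\ell^{w-1}$, so $|T_z|<w$. Monotonicity of $m$ gives $\Gamma(T_z+z,X)\ge\mathbb E[h(Q\cup T_z)\mid X]$. Hence $\pi(T_z+z)\ge4/5$.

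*Step 4: Few values are large.* For each possible $S$, apply Lemma 4.2 to the families $\mathcal E_E$, with $\kappa=\ell^3$ and $t=32D$. There are at most $e^{2\ell^2}$ families, so the lemma applies. Take a union bound over $S$ and use admissibility. Except with probability $e^{D+\ell^3D-2\ell^3D}\le e^{-D}$, the profile $\pi$ is within $1/4$ of a vector $\hat\pi$ from a fixed list of size at most $e^{3\ell^3D}$.

Let $g$ be the $w$-DNF whose terms are the sets $E$ with $\hat\pi(E)>1/2$. In the exceptional case, let $g=0$. By Step 3, no term lies in $Z$, so $g(Z)=0$. Outside the exceptional case, Step 3 also gives $g(U+z)=1$ whenever $W_z>\delta$.

By Lemma 4.5, the last sum in Eq. 6 therefore contributes at most $\ell^{-6w}\ell^{4w}D\le\ell^{-4}\delta D$ in expectation. The two exceptional events, from Steps 2 and 4, contribute at most $2ne^{-D}\le\ell^{-4}\delta D$. This proves Eq. 5. □

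### 5.2. Iterating the Rounds

THEOREM 5.2 (CHEAP LOCAL EXPRESSIONS). *Let $n\ge n_0$, $6\le w\le\ell$, $\mathbf r\in[0,1]^n$, and $\mathbf u=\mathbf r/(n^{16/w}\ell^{8w})$. Every positive $f$ has a $w$-local expression $\varphi$ with*
$$c_{\mathbf r}(\varphi)\le e^{2\ell^2}\,\mathbb P_{\mathbf u}[\bar f].$$

PROOF. We cover the falsifying assignments of $f$ by those of $w$-DNFs $g$, at cost $\mathbb P_{\mathbf r}[\bar g]$ each. By duality, the fractional optimum is the total mass of a nonnegative measure $\nu$ on the falsifying assignments of $f$ that satisfies
$$\nu(\bar g)\le\mathbb P_{\mathbf r}[\bar g]\quad\text{for all $w$-DNFs }g.$$
The constraint for $g=0$ bounds this mass by 1. Greedy covering loses a factor of at most $n+1\le e^{\ell^2}$. It therefore suffices to prove $\nu(\bar f)\le e^{\ell^2}\mathbb P_{\mathbf u}[\bar f]$.

Call $(C,\mathbf v)$ *valid* if $\nu(\bar h)\le e^C\mathbb P_{\mathbf v}[\bar h]$ for every positive function $h$. The pair $(n,\ell^{-6w}\mathbf r)$ is valid, because the empty assignment has probability at least $2^{-n}$. We show that if $(C,\mathbf v)$ is valid, with $C\ge\ell^2$ and $\mathbf v\le\ell^{-6w}\mathbf r$, then so is
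$$(C',\mathbf v')=\big(\max(\ell^2,\ell^{-w/2}C),\ \mathbf v/(2\ell^7)\big).$$
Fix a positive $h$.

Case 1: $\nu(\bar h)\le e^{-C}$. Validity and Eq. 1 give
$$\nu(\bar h)^2\le\mathbb P_{\mathbf v}[\bar h]\le\mathbb P_{\mathbf v'}[\bar h]^2,$$
which is more than we need.

Case 2: $\nu(\bar h)>e^{-C}$. Every family closed under subsets is the set of falsifying assignments of a positive function. Validity is thus Hall's condition for moving the $\nu$-mass of each set $Z$ to subsets $U\subseteq Z$, with capacity $e^C\mathbb P_{\mathbf v}[U]$ at $U$. Restrict such a transport to the sets with $h(Z)=0$, and normalize it. The result is a $\lceil2C\rceil$-admissible pair for $(\mathbf r,\mathbf v)$. Proposition 5.1 gives
$$-\ln\mathbb P_{\mathbf v'}[\bar h]\le1+6\ell^{2-w}C\le C'.$$
This suffices because $\nu(\bar h)\le1$.

After $k=\lceil2\ln n/(w\ln\ell)\rceil$ rounds, we reach $C=\ell^2$ with $\mathbf v\ge\ell^{-6w-8k}\mathbf r\ge\mathbf u$. Decreasing $\mathbf v$ preserves validity. □

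### 5.3. The Main Theorem

THEOREM 5.3 (APPROXIMATION BY LOCAL DISSOCIATIONS). *Let $n\ge n_0$, let $w\ge1$ be any integer, and let $\Lambda=n^{18/w}\ell^{9w}$. Let $f$ be positive and $\mathbf r\in[0,1]^n$, with $\mathbb P_{\mathbf r/\Lambda}[f]\ge1/n$. Then $f$ has a $w$-local expression $\varphi$ such that*
$$\mathbb P_{\mathbf r/\Lambda}[f]\ \le\ 1-c_{\mathbf r}(\varphi)\ \le\ \mathbb P_{\mathbf r}[\varphi']\ \le\ \mathbb P_{\mathbf r}[f].$$
*Without the assumption $\mathbb P_{\mathbf r/\Lambda}[f]\ge1/n$, the first inequality holds up to an additive $1/n$.*

PROOF. For the last sentence, take $\varphi=0$ when the assumption fails. If $w<6$ or $w>\ell$, then $\Lambda>n^2$. The assumption then forces $f=1$, and the empty conjunction works. So let $6\le w\le\ell$. By Eq. 2, only the first inequality needs proof.

Take $\mathbf u$ from Theorem 5.2, and put $\mathbf a=\mathbf u/\ell^3$. By that theorem and Eq. 1, every positive $h$ with $\mathbb P_{\mathbf a}[\bar h]\le1/2$ has a $w$-local expression of cost at most
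$$e^{2\ell^2}\mathbb P_{\mathbf a}[\bar h]^{\ell^3}\le\mathbb P_{\mathbf a}[\bar h]^{\ell^3/2}.\tag{7}$$
Let $\sigma=\ell^{-2}n^{-2/w}$ and $P=\mathbb P_{\sigma\mathbf a}[f]$. Since $\sigma\mathbf a\ge\mathbf r/\Lambda$, we have $P\ge1/n$, and it suffices to achieve cost at most $1-P$.

Case 1: $P\ge1/2$. Apply Eq. 7 to $f$, noting that $\mathbb P_{\mathbf a}[\bar f]\le1-P$.

Case 2: $P<1/2$. Let $f_T$ denote $f$ with the variables of $T$ set to true. Let $g_0$ be the DNF whose terms are the sets $T$ with $|T|\le w$ and $\mathbb P_{\mathbf a}[f_T]\ge4/5$.

We claim that $\mathbb P_{\sigma\mathbf a}[f\wedge\bar g_0]<1/(2n)$. Otherwise, apply Lemma 4.1 to the indicator of $f\wedge\bar g_0$, with $\delta=1/(2n)$ and $L=n^{2/w}$. This yields $T$ with $|T|\le w$ such that, with probability at least $4/5$ over $X\sim\mathbf a$, some $Q\subseteq X$ has $f(Q\cup T)=1$ and $g_0(Q\cup T)=0$. The first equality and monotonicity make $T$ a term of $g_0$. This contradicts the second equality.

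Thus $\mathbb P_{\sigma\mathbf a}[g_0]\ge P/2$. Since $\mathbf r\ge8\sigma\mathbf a$, Eq. 1 gives $\mathbb P_{\mathbf r}[g_0]\ge1-e^{-4P}\ge3P/2$. For each term $T$ of $g_0$, take a $w$-local expression $\varphi_T$ for $f_T$ from Eq. 7. Their costs sum to at most $e^{2\ell w}2^{-\ell^3/2}\le1/(2n)$. The conjunction $g_0\wedge\bigwedge_T\varphi_T$ implies $f$, and its cost is at most $1-3P/2+1/(2n)\le1-P$. □

Because the theorem bounds the cost, it also applies to dependent variables.

COROLLARY 5.4 (LOCAL BOUNDS AND CORRELATIONS). *Let $n\ge n_0$, and let $Z$ be any random assignment with $\mathbb P[g(Z)=1]\ge\mathbb P_{\mathbf r}[g]$ for every $w$-DNF $g$. Then every positive $f$ satisfies $\mathbb P[f(Z)=1]\ge\mathbb P_{\mathbf r/\Lambda}[f]-1/n$.*

PROOF. By the union bound, $Z$ falsifies $\varphi$ with probability at most $c_{\mathbf r}(\varphi)$. □

## 6. READ-ONCE BOUNDS

The factors of a local dissociation have small width but need not be read-once. For uniform probabilities we can make them read-once, so that the dissociated formula can be evaluated gate by gate. A scalar subscript denotes a uniform probability.

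THEOREM 6.1 (READ-ONCE DISSOCIATIONS). *Let $n\ge n_0$ and $0<q<1$. Put $b=\ln(\ell/q)$ and*
$$p=\exp\big(-10b-28\sqrt{b\ln n}\big).$$
*Every positive $f$ is implied by a conjunction of read-once positive DNFs $h_j$ with*
$$\mathbb P_p[f]-1/n\ \le\ \prod_j\mathbb P_q[h_j]\ \le\ \mathbb P_q[f].$$

PROOF. Let $w=\lceil\sqrt{(\ln n)/b}\,\rceil$ and $r=q^w/w$. Then
$$\ln(\Lambda/r)\le10bw+18(\ln n)/w\le\ln(1/p).$$
Apply Theorem 5.3 with the uniform probability $r$, and discard factors that are identically true. For each remaining $g_j$, let $h_j$ be the disjunction of a maximal family of disjoint terms, say $M$ of them. Their at most $wM$ variables meet all terms of $g_j$. Hence
$$\mathbb P_r[\bar g_j]\ge(1-r)^{wM}\ge(1-q^w)^M\ge\mathbb P_q[\bar h_j].$$
This gives the lower bound. The upper bound is Eq. 2. □

For $q\le1/\ell$, the theorem gives $p=q^K$ with $K=O(1+\sqrt{\ln n/\ln(1/q)})$. For fixed $q$, duality gives the upper bounds announced in the introduction.

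COROLLARY 6.2 (UPPER BOUNDS). *Fix $0<q<1$, and let $n\ge n_0$. There is $K=O_q(\sqrt{\log n\log\log n})$ such that every positive $f$ implies a disjunction of read-once positive CNFs whose disjunctive dissociation $\psi'$ satisfies*
$$\mathbb P_q[f]\ \le\ \mathbb P_q[\psi']\ \le\ \mathbb P_{1-(1-q)^K}[f]+1/n.$$

PROOF. Apply Theorem 6.1 with probability $1-q$ to the function $X\mapsto\neg f([n]\setminus X)$. Write $p=(1-q)^K$, and exchange $\wedge$ with $\vee$. □

## 7. ILLUSTRATIONS AND OPTIMALITY

### 7.1. The Dependence on the Width

PROPOSITION 7.1 (OPTIMAL EXPONENT). *Let $k=w+1\le n$ and $b=\lfloor n/k\rfloor$. Any $\Lambda$ for which the conclusion of Theorem 5.3 holds satisfies $\Lambda>b^{1/k}/k^2$.*

PROOF. Let $f$ be the disjunction of $b$ disjoint terms of size $k$, and let $r=1/k^2$. Form $Z$ from $[n]$ by deleting one uniformly random variable from each term, independently. Then $f(Z)=0$.

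A nonconstant $w$-DNF on the variables of one term is true on $Z$ with probability at least $1/k$. Under independent sampling, it is true with probability at most $kr=1/k$. Exchanging the two distributions one term at a time gives $\mathbb P[g(Z)=0]\le\mathbb P_r[\bar g]$ for every $w$-DNF $g$.

Every $w$-local expression for $f$ thus has cost at least 1, and its dissociation has probability at most $1/e$. But $\mathbb P_p[f]\ge1-1/e$ at $p=b^{-1/k}$. □

For $w\le\sqrt{\ln n/\ln\ell}$ and large $n$, the optimal rescaling is therefore $n^{\Theta(1/w)}$.

### 7.2. The Square Root for Read-Once Factors

PROPOSITION 7.2 (OPTIMAL READ-ONCE EXPONENT). *Let $0<q\le1/2$, and let $K\ge1$ be an integer. There is a positive $f$ with at most $q^{-(K+3)(2K+7)}$ variables such that $\mathbb P_{q^K}[f]>0.99$, while $\prod_j\mathbb P_q[h_j]\le e^{-1/2}$ for every conjunction of read-once positive DNFs $h_j$ that implies $f$.*

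PROOF. Put $d_i=\lfloor q^{-i}\rfloor$ and $k=2K+5$. Let $f_0$ be a single variable. Let $f_{i+1}$ be the conjunction of a fresh root variable with the disjunction of $d_i$ disjoint copies of $f_i$. Let $f$ be the disjunction of $d_k$ disjoint copies of $f_k$. Step $i$ multiplies the number of variables by at most $2d_i\le q^{-(i+1)}$, which gives the size bound.

Write $\mathbb P_{q^K}[f_i]=q^{K+1+y_i}$, so that $y_0=-1$. From $1-(1-t)^d\ge\frac12\min(1,dt)$ and $d_i\ge q^{1-i}$, we obtain
$$y_{i+1}\le\max(0,\ y_i+K+2-i).$$
All sums $\sum_{i=j}^{k-1}(K+2-i)$ are nonpositive, so $y_k\le0$. Hence $d_k\mathbb P_{q^K}[f_k]\ge16$ and $\mathbb P_{q^K}[f]>0.99$.

Define random falsifying assignments $Z_i$ of $f_i$ as follows. Let $Z_0=\emptyset$. For $Z_{i+1}$, with probability $q$, set the root to true and use independent copies of $Z_i$ below it. Otherwise, set the root to false and all other variables to true. We claim that for disjoint sets $T_j$ and numbers $c_j\in[0,1]$,
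$$\mathbb E\prod_j(1-c_j1_{T_j\subseteq Z_i})\le\prod_{j:f_i(T_j)=0}(1-c_jq^{|T_j|}).\tag{8}$$
This is clear for $i=0$. If it holds for $i$, we can apply it successively to independent copies, absorbing the other indicators into the $c_j$.

Consider level $i+1$. Call a set that avoids the root *heavy* if it satisfies one of the copies of $f_i$. There are at most $d_i$ heavy sets, since each contains the root of a copy. Each has size at least $i+1$. Let $c$ be their largest coefficient, or 0 if there are none. Let $G$ be the product of $1-c_jq^{|T_j|}$ over the other sets that avoid the root. Let $\beta=c_jq^{|T_j|}$ if some $T_j$ contains the root and falsifies $f_{i+1}$, and let $\beta=0$ otherwise.

Conditioning on the root bounds the left side of Eq. 8 by
$$q(1-\beta/q)G+(1-q)(1-c)G=(1-\beta-(1-q)c)\,G.$$
The right side is at least $(1-\beta-d_iq^{i+1}c)\,G$. Since $d_iq^{i+1}\le q\le1-q$, the claim follows.

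Finally, let $Z$ consist of $d_k$ independent copies of $Z_k$, so that $f(Z)=0$. A read-once DNF $h$ has at most $d_k$ terms that satisfy $f$, and their probabilities sum to at most $d_kq^{k+1}\le1/2$. By Eq. 8, $\mathbb P[h(Z)=0]\le2\,\mathbb P_q[\bar h]$. Therefore $\sum_j\mathbb P_q[\bar h_j]\ge1/2$, which proves the proposition. □

For this class of expressions, the exponent in Theorem 6.1 thus has the optimal order when $q\le1/\ell$. For fixed $q\le1/2$, it is optimal up to $O(\sqrt{\log\log n})$. The restriction on the class matters, since the function in the proof is itself a deeper read-once formula.

### 7.3. A Spanning Property

*Example* 7.3 (*Triangle Factors*). For $N$ divisible by 3, a random graph on $N$ vertices has a triangle factor with high probability at edge probability $N^{-2/3+o(1)}$ [Johansson et al. 2008]. Fix $\varepsilon>0$, and apply Theorem 5.3 with $w=\lceil40/\varepsilon\rceil$. We obtain families of graphs, each graph having at most $w$ edges, with two properties. First, every graph that contains a member of each family has a triangle factor. Second, at edge probability $N^{-2/3+\varepsilon}$, the probabilities of missing a family sum to $o(1)$.

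Only the location of the threshold was used. Every polynomial threshold for an increasing graph property therefore has, up to $N^\varepsilon$, a proof by a union bound over statements about subgraphs of bounded size. ∎

## 8. RELATED WORK AND DISCUSSION

Gatterbauer and Suciu [2014] determine the optimal oblivious probabilities for a given conjunctive or disjunctive dissociation. Later work applies dissociation to query plans [Gatterbauer and Suciu 2015] and searches over dissociation bounds inside anytime algorithms [Van den Heuvel et al. 2018]. Fink and Olteanu [2011] study optimal model-based bounds in read-once languages. We instead optimize over expressions and compare the resulting bound with the true probability. Theorem 5.3 is informative for functions with long prime implicants, such as CNFs or the lineage of recursive queries. A $w$-DNF is already its own local expression.

The closest completeness theorem is that of Park and Pham [2024], which followed its fractional version by Frankston et al. [2021]. It concerns covers of the satisfying assignments by single terms. The closest structural results are the container theorems of Balogh et al. [2015] and Saxton and Thomason [2015], and their refinements by Campos and Samotij [2024] and in [Containers meets Park–Pham 2026]. Their conclusion is that each container is sparse in the hypergraph, in a suitable sense. Theorem 5.2 instead compares the total cost of the cover with the probability of the covered family, at a width that is independent of the uniformity. Corollary 5.4 resembles the domination theorem of Liggett et al. [1997], but does not assume bounded dependence.

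Several ingredients adapt known ideas.

- Lemma 4.1 combines maximal spread restrictions [Alweiss et al. 2021] with the symmetrization argument in Bourgain's appendix to [Friedgut 1999]. It is related to global hypercontractivity [Keevash et al. 2024].
- Lemma 4.2 combines an inequality of Finner [1992] with boosting, in the style of Trevisan et al. [2009].
- Lemma 4.3 uses the fragment counting that underlies the Kahn–Kalai theorem.
- The penalized set $S$ in Prop. 5.1 plays the role of a container fingerprint.

To our knowledge, the interpolation in Prop. 5.1 and the resulting theorems are new.

## 9. OUTLOOK

We showed that every positive Boolean function has a dissociation into DNFs of small width that is accurate up to a subpolynomial rescaling and an additive $1/n$. We also determined the rescaling to be $n^{\Theta(1/w)}$ for widths up to about $\sqrt{\log n/\log\log n}$.

Three questions remain open. First, does polylogarithmic width allow polylogarithmic rescaling? Second, do deeper read-once dissociations beat the square root of Theorem 6.1, and does Corollary 6.2 extend to very small probabilities? Third, our expressions come from an exponentially large linear program. For which queries can comparably accurate dissociations be represented and evaluated succinctly?
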